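# A One-Inequality Convergence Proof for High-Dimensional Cost-Constrained Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Yu, Fu, and Liu (2022) fit a regression model under a budget by alternating gradient steps with 0-1 knapsack problems. Their main theorem states that the sparsity pattern stabilizes and that the estimates converge to a first-order stationary point. We give a short, self-contained proof in which one elementary inequality yields both the decrease of the loss and the convergence of the estimates. The published statement omits a hypothesis that is automatic for least squares but can fail for logistic regression. We identify it and prove the conclusion in every case in which it is true. The same inequality gives a direct proof of their theorem on linear convergence to a global minimizer, with a better rate. It also gives convergence without their lower bound on the nonzero coefficients.

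**KEYWORDS:** Budget constraint; Fejér monotonicity; Iterative hard thresholding; Nonconvex optimization; 0-1 knapsack problem

## 1. Introduction

When predictors must be paid for, a regression model is usable only if its variables fit within a budget. A clinic, for example, may be able to order only a few laboratory tests per patient. Yu, Fu, and Liu (2022), hereafter YFL, proposed the high-dimensional cost-constrained regression (HCR) algorithm for this problem. Their main result, Theorem 5, asserts that its estimates converge to a first-order stationary point. Their Theorem 6 gives conditions for linear convergence to a global minimizer.

In the literature, there are three main routes to such results.

- **Reduction to gradient descent.** Bertsimas, King, and Mazumder (2016) show that the support stabilizes and then invoke the convergence theory of gradient descent. This is the shortest earlier route that we know. YFL describe the same reduction, and Deng and Mazumder (2026) use it for a penalized problem.
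- **The Kurdyka–Łojasiewicz inequality.** This route needs an extra regularity property of the loss (Attouch, Bolte, and Svaiter 2013).
- **Unions of nonexpansive maps.** This route assumes that the update is single-valued at a fixed point (Dao and Tam 2019; Alcantara and Lee 2022).

For global optimality, YFL rely on Theorem 3 of Barber and Ha (2018), a result about general nonconvex sets.

In this article, we use no outside convergence theorem. We derive one inequality containing a free reference point. Taking that point to be the current estimate shows that the loss decreases. Taking it to be a cluster point shows that the estimates converge. We never need to show beforehand that the cluster point is a minimizer, that gradients vanish, or that the gradient map is nonexpansive. Taking the reference point to be a global minimizer leads to YFL's Theorem 6.

The ingredients have precedents. The inequality is a form of the three-point inequality of convex optimization (Beck and Teboulle 2009, Lemma 2.3). A variant of it was used for hard thresholding under restricted strong convexity by de Vazelhes, Yuan, and Gu (2025). The use of reference points whose loss lies below that of every iterate appears in Burachik et al. (1995). The argument that the support stabilizes is that of Bertsimas, King, and Mazumder (2016). Our contribution is the shorter complete argument, the exact missing hypothesis, and the two strengthenings in Theorems 2 and 3.

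Section 2 states the problem, and Section 3 derives the inequality. Section 4 describes the losses and constraints that it covers. Section 5 states the theorems, and Section 6 concludes. The proofs follow in the Supplementary Materials. The whole argument for the main theorem is in Sections 3 and S1.

## 2. High-Dimensional Cost-Constrained Regression

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$th unit vector, and $\operatorname{supp}(\beta)=\{j:\beta_j\ne0\}$. For $S\subseteq\{1,\dots,p\}$, let $V_S=\{\beta\in\mathbb R^p:\operatorname{supp}(\beta)\subseteq S\}$.

### 2.1. The Problem and the Algorithm

Let $c_1,\dots,c_p\ge0$ be the costs and $C\ge0$ the budget. They need not be integers. Call $S$ *affordable* if $\sum_{j\in S}c_j\le C$. The feasible set $\mathcal F$ is the union of the subspaces $V_S$ over all affordable $S$, so it is closed. The problem is

$$
\min_{\beta\in\mathcal F}\ g(\beta),\qquad g(\beta)=\frac1n\sum_{i=1}^n\psi\big(y_i,(\mathbf X\beta)_i\big). \tag{1}
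$$

Under the assumptions of YFL, recalled in Section 4.1, $\psi(y,\cdot)$ is convex and continuously differentiable, and their constant $\ell\ge0$ satisfies

$$
g(x)\le g(b)+\langle\nabla g(b),x-b\rangle+\frac\ell2\|x-b\|^2\qquad\text{for all }b,x. \tag{2}
$$

The HCR algorithm takes $\beta^{(1)}\in\mathcal F$ and a positive constant $L\ge\ell$. It iterates

$$
\mu^{(m)}=\beta^{(m)}-\frac1L\nabla g(\beta^{(m)}),\qquad \beta^{(m+1)}=\mu^{(m)}\circ Z^{(m)}. \tag{3}
$$

Here $\circ$ is the entrywise product, and $Z^{(m)}\in\{0,1\}^p$ maximizes $\sum_j(\mu_j^{(m)})^2z_j$ subject to $\sum_jc_jz_j\le C$.

We regard a variable with $\mu_j^{(m)}=0$ as not selected, so that $Z^{(m)}$ is the sparsity pattern of $\beta^{(m+1)}$. This convention does not affect the estimates; see also the remark in Section S1. All other ties may be broken arbitrarily.

**Definition 1.** A vector $\eta$ is a *first-order stationary point* if it is a nearest point of $\mathcal F$ to $\eta-\nabla g(\eta)/L$.

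Theorem 5 of YFL assumes $L>\ell$ and

$$
\liminf_{m\to\infty}\ \min\{|\beta_j^{(m)}|:\beta_j^{(m)}\ne0\}>0, \tag{4}
$$

where $\min\emptyset=\infty$. It concludes that $Z^{(m)}$ is eventually constant, and that $\{\beta^{(m)}\}$ is bounded and converges to a first-order stationary point.

### 2.2. A Missing Hypothesis

As printed, the statement is false for the logistic loss, which YFL allow.

**Toy example.** Take $n=p=1$, $\mathbf X=y_1=c_1=C=1$, and $g(\beta)=\log(1+e^{-\beta})$, so that $\ell=1/4$. With $L=1$ and $\beta^{(1)}=1$,

$$
\beta^{(m+1)}=\beta^{(m)}+\frac1{1+\exp(\beta^{(m)})}.
$$

The sequence increases, so (4) holds. The update is continuous and has no fixed point, so $\beta^{(m)}\to\infty$.

In this example the loss has no minimizer on the selected variables. Theorem 1 shows that, for a loss bounded below, this is the only obstruction.

## 3. Motivation and Methodology

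### 3.1. The Knapsack Step

Every $u\in\mathcal F$ has an affordable support, so the choice of $Z^{(m)}$ gives

$$
\|u-\mu^{(m)}\|^2\ \ge\sum_{j\notin\operatorname{supp}(u)}(\mu_j^{(m)})^2\ \ge\ \|\beta^{(m+1)}-\mu^{(m)}\|^2. \tag{5}
$$

### 3.2. The Inequality

Let $b,x,u\in\mathbb R^p$. Put $\mu=b-\nabla g(b)/L$ and $\Delta=\|u-\mu\|^2-\|x-\mu\|^2$. Subtract the tangent inequality $g(u)\ge g(b)+\langle\nabla g(b),u-b\rangle$ from (2), and use the identity

$$
\frac2L\langle\nabla g(b),x-u\rangle=\|u-b\|^2-\|x-b\|^2-\Delta.
$$

The result is

$$
\boxed{\ \frac2L\{g(x)-g(u)\}+\Big(1-\frac\ell L\Big)\|x-b\|^2+\Delta\ \le\ \|u-b\|^2.\ } \tag{6}
$$

Now let $b=\beta^{(m)}$ and $x=\beta^{(m+1)}$. For $u=b$, we have $\Delta\ge0$ by (5), so

$$
g(\beta^{(m)})-g(\beta^{(m+1)})\ge\frac{L-\ell}2\|\beta^{(m+1)}-\beta^{(m)}\|^2. \tag{7}
$$

If instead $\operatorname{supp}(u)\subseteq\operatorname{supp}(x)$, then $u-x$ and $x-\mu$ have disjoint supports, so $\Delta=\|u-x\|^2$. Hence

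$$
\left.\begin{array}{c}\operatorname{supp}(u)\subseteq\operatorname{supp}(\beta^{(m+1)})\\[2pt] g(u)\le g(\beta^{(m+1)})\end{array}\right\}
\ \Longrightarrow\ \|\beta^{(m+1)}-u\|\le\|\beta^{(m)}-u\|. \tag{8}
$$

The point $u$ in (8) need not be optimal or stationary. This is why a cluster point can be substituted for it directly.

## 4. Extensions

### 4.1. General Convex Losses

Let $\lambda=\lambda_{\max}(\mathbf X^T\mathbf X/n)$. YFL consider convex differentiable losses of two kinds:

- $\partial\psi/\partial f$ is $M_1$-Lipschitz in $f$, and $\ell=2M_1\lambda$;
- $\partial^2\psi/\partial f^2\le M_2$, and $\ell=M_2\lambda$.

In both cases $\partial\psi/\partial f$ is $M$-Lipschitz for some $M$ with $M\lambda\le\ell$. Integration gives

$$
\psi(y,f+t)\le\psi(y,f)+t\,\frac{\partial\psi}{\partial f}(y,f)+\frac M2t^2,
$$

and averaging over the observations gives (2).

For two of YFL's three example losses, $g$ attains its minimum on every $V_S$, whatever the data. For least squares, minimizing $g$ amounts to projecting the response vector $Y$ onto the subspace $\mathbf XV_S$. For the squared hinge loss, it amounts to projecting the all-ones vector onto the cone $\{Y\circ\mathbf X\beta-s:\beta\in V_S,\ s\ge0\}$. This cone is finitely generated and hence closed.

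### 4.2. Groups of Variables

Our arguments about $\{\beta^{(m)}\}$ use only two facts about the constraint. Subsets of affordable sets are affordable, and $\beta^{(m+1)}$ is a nearest feasible point to $\mu^{(m)}$. Such a point necessarily agrees with $\mu^{(m)}$ on its own support. The results therefore also hold when variables are purchased in groups.

## 5. Theoretical Properties

We begin with the main theorem.

**Theorem 1.** *Let $L>\ell$ and assume (4). Suppose that $\{g(\beta^{(m)})\}$ is bounded below, as it is for every nonnegative loss. Then $\operatorname{supp}(\beta^{(m)})$ is eventually a fixed set $S$, so $Z^{(m)}$ is eventually constant. Moreover, $\{\beta^{(m)}\}$ is bounded and converges to a first-order stationary point if and only if $g$ attains its minimum on $V_S$.*

The lower bound and the attainment are both consequences of the conclusion of YFL's Theorem 5. Thus Theorem 1 gives that conclusion whenever it is true. For the least-squares and squared hinge losses both conditions are automatic, and the published statement holds unchanged.

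We next consider global optimality. Let $\eta$ be a stationary point such that $\operatorname{supp}(\eta)\cup\{j\}$ is affordable for every $j$. Each line $\eta+\mathbb Re_j$ then lies in $\mathcal F$, so Definition 1 forces $\nabla g(\eta)=0$. By convexity, $\eta$ is a global minimizer. This is YFL's Theorem 4.

For their Theorem 6, let $\hat\beta$ be a global minimizer of (1), and put

$$
\rho=\|\beta^{(1)}-\hat\beta\|,\qquad \mathcal B=\{\beta:\|\beta-\hat\beta\|\le\rho\}.
$$

YFL assume that, for some $\alpha\in(0,L)$ and $t_0\in(0,1)$,

$$
g(u)\ge g(b)+\langle\nabla g(b),u-b\rangle+\frac\alpha2\|u-b\|^2\qquad\text{for all }b,u\in\mathcal B, \tag{9}
$$

$$
\gamma_x(\mathcal F)\,\|\nabla g(b)\|\le\frac{(1-t_0)\alpha}2\qquad\text{for all }x,b\in\mathcal F\cap\mathcal B. \tag{10}
$$

Here $\gamma_x(\mathcal F)\in[0,\infty]$ is the local concavity coefficient of Barber and Ha (2018). We use only its defining property, given by equations (4) and (6) of their arXiv version. If $\gamma_x(\mathcal F)$ is finite and $x$ is a local minimizer over $\mathcal F$ of a differentiable function $h$, then

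$$
\langle\nabla h(x),u-x\rangle\ge-\gamma_x(\mathcal F)\,\|\nabla h(x)\|\,\|u-x\|^2\qquad\text{for all }u\in\mathcal F. \tag{11}
$$

**Theorem 2.** *Let $L\ge\ell$ and assume (9) and (10). Then, for every $m\ge0$,*

$$
\|\beta^{(m+1)}-\hat\beta\|^2\le\Big(1-\frac{2\alpha}{L+\alpha}\Big)^m\|\beta^{(1)}-\hat\beta\|^2.
$$

This implies YFL's Theorem 6, whose factor is the larger number $1-2\alpha t_0/(L+\alpha)$. The constant $t_0$ disappears because (9) and (10) confine the entire run to one subspace.

Finally, condition (4) is not needed for the convergence of the estimates.

**Theorem 3.** *Let $L>\ell$. The sequence $\{\beta^{(m)}\}$ converges to a first-order stationary point under either of the following conditions:*

*(a) it has a cluster point;*

*(b) $\psi\ge0$, and $g$ attains its minimum on $V_S$ for every affordable $S$.*

In particular, least-squares HCR converges for every design and every feasible initial value. For best subset selection, Theorem 2.1(b) of Alcantara and Lee (2022) gives (a) when the update is single-valued at the cluster point. Theorem 3.2 of Beck and Eldar (2013) treats least squares under a rank condition on the design. Our proof traps the iterates in a ball, as do Dao and Tam (2019) and Alcantara and Lee (2022), but (8) makes those additional conditions unnecessary.

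## 6. Conclusion

The convergence of HCR follows from inequality (6) with suitable reference points. The main theorem of YFL holds exactly when the loss stays bounded below and has a minimizer on the final support. Their linear rate holds with $t_0$ replaced by 1. When every affordable model has a best fit, the estimates converge without any lower bound on their nonzero entries.

## Supplementary Materials

### S1. Proof of Theorem 1

By (7), $g(\beta^{(m)})$ decreases to a finite limit $g_\infty$, and $\beta^{(m+1)}-\beta^{(m)}\to0$. By (4), there is $r>0$ such that every sufficiently late change of support requires a step of length at least $r$. Hence the support equals a fixed set $S$ for all $m\ge m_0$.

Suppose that $g$ attains its minimum on $V_S$. Then the set

$$
K=\{u\in V_S:g(u)\le g_\infty\}
$$

is nonempty. By (8), the distance from $\beta^{(m)}$ to each point of $K$ is nonincreasing for $m\ge m_0$. The sequence is therefore bounded and has a cluster point $\eta$, which lies in $K$ by continuity. The distance to $\eta$ is nonincreasing and tends to zero along a subsequence, so $\beta^{(m)}\to\eta$. Letting $m\to\infty$ in (5) shows that $\eta$ is a first-order stationary point.

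Conversely, suppose that the sequence converges to a stationary point $\eta$. Since $\eta\in V_S\subseteq\mathcal F$, it is the nearest point of $V_S$ to $\eta-\nabla g(\eta)/L$. Thus $\nabla g(\eta)\perp V_S$, and by convexity $\eta$ minimizes $g$ on $V_S$. ∎

**Remark.** Some convention for $Z^{(m)}$ is needed, since a cost-free variable with a zero column could be switched on and off forever. The theorem also holds if the solver returns the first optimal solution in a fixed ordering of $\{0,1\}^p$. For $m\ge m_0$, the returned set contains $S$, and every affordable superset of $S$ is optimal. The solver therefore always returns the first such superset.

### S2. Proof of Theorem 2

If $\rho=0$, then (10) and (11) with $h=g$ give

$$
\langle\nabla g(\hat\beta),u-\hat\beta\rangle\ge-\frac\alpha2\|u-\hat\beta\|^2\qquad\text{for all }u\in\mathcal F.
$$

This also holds trivially when $\nabla g(\hat\beta)=0$. Since $\alpha<L$, expanding the squares shows that $\hat\beta$ is the unique nearest feasible point to $\mu^{(1)}$. The sequence is then constant.

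Assume $\rho>0$, and let $S$ be a maximal affordable set containing $\operatorname{supp}(\hat\beta)$. It is nonempty because $\mathcal F\ne\{0\}$. Optimality of $\hat\beta$ gives $\nabla g(\hat\beta)\perp V_S$.

Let $G$ and $\gamma$ be the suprema of $\|\nabla g(x)\|$ and $\gamma_x(\mathcal F)$ over $x\in\mathcal F\cap\mathcal B$. For $j\in S$, adding the two instances of (9) at the points $\hat\beta$ and $\hat\beta+\rho e_j$ gives $G\ge\alpha\rho$. Hence (10) yields

$$
2\gamma G<\alpha<L\qquad\text{and}\qquad2\gamma\rho<1.
$$

If $x$ has support exactly $S$, then by maximality $\mathcal F$ coincides with $V_S$ near $x$. For $v\perp V_S$, the point $x$ is therefore a local minimizer over $\mathcal F$ of $h=-\langle v,\cdot\rangle$. Points with support $S$ are dense in $V_S\cap\mathcal B$, so (11) and continuity give

$$
\langle v,u\rangle\le\gamma\|v\|\,\|u-x\|^2\qquad\text{for all }x\in V_S\cap\mathcal B,\ u\in\mathcal F,\ v\perp V_S. \tag{12}
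$$

We show by induction that $\beta^{(m)}\in V_S\cap\mathcal B$ and that each step contracts.

*Initial value.* Suppose that $\beta_k^{(1)}\ne0$ for some $k\notin S$. Replacing this entry by $\rho$ gives $u\in\mathcal F$ with $\|u-\hat\beta\|^2\le2\rho^2$. Then (12) with $x=\hat\beta$ and $v=e_k$ gives $\rho\le2\gamma\rho^2<\rho$, a contradiction.

*Induction step.* Let $b=\beta^{(m)}\in V_S\cap\mathcal B$ and $\mu=\mu^{(m)}$, and let $x$ be the orthogonal projection of $\mu$ onto $V_S$. Apply (6) with $u=\hat\beta$, so that $\Delta=\|x-\hat\beta\|^2$. Using (9) in place of the tangent inequality multiplies the right side of (6) by $1-\alpha/L$. Thus

$$
\frac2L\{g(x)-g(\hat\beta)\}+\|x-\hat\beta\|^2\le\Big(1-\frac\alpha L\Big)\|b-\hat\beta\|^2.
$$

Since $g(x)\ge g(\hat\beta)$, we have $x\in\mathcal B$. Now (9) gives $g(x)-g(\hat\beta)\ge\frac\alpha2\|x-\hat\beta\|^2$, and therefore

$$
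\|x-\hat\beta\|^2\le\frac{L-\alpha}{L+\alpha}\|b-\hat\beta\|^2.
$$

It remains to show that $\beta^{(m+1)}=x$. Since $b\in V_S$, the vector $v=\mu-x$ is the component of $-\nabla g(b)/L$ orthogonal to $V_S$, so $\|v\|\le G/L$. By (12), every $u\in\mathcal F$ satisfies

$$
\|u-\mu\|^2-\|x-\mu\|^2=\|u-x\|^2-2\langle v,u\rangle\ge\Big(1-\frac{2\gamma G}L\Big)\|u-x\|^2.
$$

Thus $x$ is the unique nearest feasible point to $\mu$, and (5) gives $\beta^{(m+1)}=x$. ∎

### S3. Proof of Theorem 3

In both cases, (7) shows that $g(\beta^{(m)})$ decreases to a finite limit $g_\infty$ and that the steps tend to zero.

*Trapping.* Suppose that $g(u)\le g_\infty$ and that every nonzero entry of $u$ exceeds $2r$ in absolute value. Suppose also that $\|\beta^{(m)}-u\|\le r$ and that all steps from $m$ onward have length at most $r$. Then $\|\beta^{(m+1)}-u\|\le2r$, which forces $\operatorname{supp}(u)\subseteq\operatorname{supp}(\beta^{(m+1)})$. By (8) and induction, the distance to $u$ is nonincreasing from $m$ onward.

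*(a)* A cluster point $\eta$ satisfies $g(\eta)=g_\infty$. The trapping argument applies with $u=\eta$, a small $r>0$, and a suitable large $m$. Hence $\beta^{(m)}\to\eta$, and stationarity follows from (5) as before.

*(b)* By (a), it suffices to prove boundedness. Choose a subsequence along which every entry of $\beta^{(m)}$ and of $\mathbf X\beta^{(m)}$ has a limit in $[-\infty,\infty]$. All indices $m,m'$ below belong to this subsequence.

Let $S$ be the set of $j$ for which $\beta_j^{(m)}$ has a nonzero limit. It is affordable, since it lies in the support of all late terms. Let $I$ be the set of $i$ for which $(\mathbf X\beta^{(m)})_i$ has a finite limit $v_i$.

Writing $\mathbf X_{IS}$ for the corresponding submatrix, we have $\mathbf X_{IS}\beta_S^{(m)}\to v$. The range of $\mathbf X_{IS}$ is closed, so it contains $v$. Using the pseudoinverse, define $u^{(m)}\in V_S$ by

$$
u_S^{(m)}=\beta_S^{(m)}+\mathbf X_{IS}^{+}\big(v-\mathbf X_{IS}\beta_S^{(m)}\big),
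$$

with no correction if $I$ or $S$ is empty. Then $(\mathbf Xu^{(m)})_I=v$ and $u^{(m)}-\beta^{(m)}\to0$.

Put $\psi_i=\psi(y_i,\cdot)$. For $i\notin I$, we may assume that $(\mathbf X\beta^{(m)})_i\to+\infty$, after changing the sign of row $i$ and of the argument of $\psi_i$ if necessary. The convex function $\psi_i$ is bounded above by $ng(\beta^{(1)})$ along these values, so it is nonincreasing.

For a fixed $m$ and a large $m'$, the vector $d=u^{(m')}-u^{(m)}\in V_S$ has $(\mathbf Xd)_i=0$ for $i\in I$ and $(\mathbf Xd)_i>0$ for $i\notin I$. Let $w$ minimize $g$ on $V_S$. Each summand of $g(w+td)$ is nonincreasing in $t\ge0$, while $g(w+td)\ge g(w)$. Each summand is therefore constant. It follows that, for $i\notin I$, the function $\psi_i$ is constant for all large arguments.

Consequently $g(u^{(m)})=g_\infty$ for all large $m$. For such $m$, the nonzero entries of $u^{(m)}$ are bounded away from zero, while $u^{(m)}-\beta^{(m)}\to0$. The trapping argument thus applies to $u=u^{(m)}$ for one sufficiently large $m$, and the full sequence is bounded. ∎

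## References

Alcantara, J. H., and Lee, C.-P. (2022), "Accelerated Projected Gradient Algorithms for Sparsity Constrained Optimization Problems," *Advances in Neural Information Processing Systems*, 35. arXiv:2211.02271.

Attouch, H., Bolte, J., and Svaiter, B. F. (2013), "Convergence of Descent Methods for Semi-Algebraic and Tame Problems: Proximal Algorithms, Forward–Backward Splitting, and Regularized Gauss–Seidel Methods," *Mathematical Programming*, 137, 91–129.

Barber, R. F., and Ha, W. (2018), "Gradient Descent With Non-Convex Constraints: Local Concavity Determines Convergence," *Information and Inference*, 7, 755–806. arXiv:1703.07755.

Beck, A., and Eldar, Y. C. (2013), "Sparsity Constrained Nonlinear Optimization: Optimality Conditions and Algorithms," *SIAM Journal on Optimization*, 23, 1480–1509.

Beck, A., and Teboulle, M. (2009), "A Fast Iterative Shrinkage-Thresholding Algorithm for Linear Inverse Problems," *SIAM Journal on Imaging Sciences*, 2, 183–202.

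Bertsimas, D., King, A., and Mazumder, R. (2016), "Best Subset Selection via a Modern Optimization Lens," *The Annals of Statistics*, 44, 813–852.

Burachik, R., Graña Drummond, L. M., Iusem, A. N., and Svaiter, B. F. (1995), "Full Convergence of the Steepest Descent Method With Inexact Line Searches," *Optimization*, 32, 137–146.

Dao, M. N., and Tam, M. K. (2019), "Union Averaged Operators With Applications to Proximal Algorithms for Min-Convex Functions," *Journal of Optimization Theory and Applications*, 181, 61–94.

Deng, A., and Mazumder, R. (2026), "ParaDeAl: Parallel Descent Algorithms for Sparse Statistics," arXiv:2611.03529.

de Vazelhes, W., Yuan, X.-T., and Gu, B. (2025), "Optimization Over Sparse Support-Preserving Sets: Two-Step Projection With Global Optimality Guarantees," arXiv:2506.08558.

Yu, G., Fu, H., and Liu, Y. (2022), "High-Dimensional Cost-Constrained Regression via Nonconvex Optimization," *Technometrics*, 64, 52–64.
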